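# Envelope Priors for Optimal Borrowing from Historical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that borrows historical data should gain as much as possible when the two studies agree and lose little when they conflict. The generalized power prior balances these aims on average, through a weighted sum of two $\alpha$-divergences. We instead bound the regret against the no-borrowing posterior at every parameter value, and seek the rule closest to full borrowing under this bound. We solve this restricted Bayes problem exactly, for general statistical models, every sample size and every $\alpha>-1$. Among all rules, including those that tune a prior to the current data, the unique optimum is the ordinary posterior of a single prior. That prior is the least superharmonic majorant of the historical likelihood for an explicit nonlinear operator. The same construction gives the optimal forecast under a guarantee valid for every exchangeable data law. In the Gaussian limit, the optimal gain at a small regret budget $r$ has order $\sqrt r$, $1/\ln(1/r)$ and $1$ in dimensions one, two and higher, while every generalized power prior gains $O(r)$.

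## 1 Introduction

A small clinical study is often accompanied by a larger earlier one. Pooling them sharpens inference if they describe the same population and can be badly misleading otherwise. Power priors, commensurate priors and robust mixtures are all compromises between these outcomes. Each is a family of procedures whose tuning constants are chosen by simulation or by optimization within the family. A more basic question remains: for a stated tolerance of harm, how much can any procedure gain, and which procedure attains that gain?

Kimura and Bondell (2025) provide a starting point. Their generalized power posterior minimizes a weighted sum of $\alpha$-divergences to the full-borrowing and no-borrowing posteriors. We observe that the second divergence, averaged over the data, is the prior average of a frequentist regret. An average does not protect any particular parameter value, so we bound this regret at each value separately.

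The resulting problem has a continuum of constraints, yet it is solved by one monotone equation,

$$h=\max\{\ell,\;e^{-r}\,Th\}.\tag{1}$$

Here $\ell$ is the historical likelihood, $r$ is the regret budget, and $T$ is an averaging operator determined by the design of the current study. The optimal prior is the baseline prior multiplied by the least solution of (1).

**Contributions.**

- **Exact optimality.** We prove that (1) gives the unique optimal rule, together with a Pythagorean inequality and a variational formula for the whole efficiency–robustness frontier. No smoothness, conjugacy or finite dimension is assumed.
- **Robustness.** We solve the corresponding prediction problem when the guarantee must hold under every exchangeable law, inside or outside the model.
- **The price of borrowing.** We show that the frontier of a regular model converges to a Gaussian frontier and find its order at small budgets. Generalized power priors fall short by an unbounded factor, however they are tuned.
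- **Historical controls.** For a two-arm trial, we obtain a posterior for the treatment effect with an exact regret guarantee at every control response rate.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 states the problem and the main theorem, and Section 4 gives examples. Section 5 treats robustness, shape, asymptotics and geometry. Section 6 considers historical controls, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2 Background

Let $\pi_0$ be a baseline prior and let $\ell(\theta)$ be the likelihood of the historical data $D_0$. The power prior of Ibrahim and Chen (2000) is proportional to $\ell^\xi\pi_0$, with $\xi\in[0,1]$. Ibrahim, Chen and Sinha (2003) characterized its posterior as a Kullback–Leibler (KL) barycenter. With the $\alpha$-divergence in place of KL, barycenters become power means (Amari, 2007), which leads to the following family.

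**Definition 1 (Kimura and Bondell, 2025).** The generalized power prior with weight $\xi$ and exponent $y\in\mathbb R$ is proportional to

$$\{(1-\xi)+\xi\,\ell(\theta)^y\}^{1/y}\,\pi_0(d\theta).\tag{2}$$

The exponent corresponds to the divergence index $2y-1$. The limit $y=0$ is the power prior. The case $y=1$ is a robust mixture (Schmidli et al., 2014) with vague component $\pi_0$, and it includes the standardized dynamic borrowing of Wang, Wu and Chen (2026).

Other methods put a hyperprior on the amount of borrowing (Duan, Ye and Smith, 2006; Hobbs et al., 2011) or estimate it from the current data (Gravestock and Held, 2017; Jiang, Nie and Yuan, 2023). Recent optimality results work within such families. Shen et al. (2023) optimize a beta hyperprior for $\xi$ numerically. Reznik (2026) finds the asymptotically best fixed $\xi$ under log loss when the discrepancy between the studies is known.

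Minimizing Bayes risk over all procedures, subject to a bound on frequentist risk, is the restricted Bayes problem of Hodges and Lehmann (1952). They related its solution to a least favorable mixture prior, and we use that Lagrangian idea. The difficulty lies in finding the prior. Under squared error, even the normal mean has been handled through approximations and numerical optimization (Efron and Morris, 1971; Bickel, 1983; Armstrong, Kline and Sun, 2025; Koenker and Gu, 2026).

We show that the least favorable prior can be identified in general when the reported object is a distribution for $\theta$. The argument draws on the Markov kernel of Eaton (1992), the least majorants of optimal stopping (Snell, 1952), and projection inequalities in the style of Csiszár (1975). The use of superharmonic priors to control risk goes back to Stein (1981), and for prediction to Komaki (2001). To our knowledge, the optimality of (1) is new.

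## 3 Envelope Priors

All spaces are standard Borel. The current data $X$ have law $P_\theta$. The prior $\pi_0$ and its marginal $m_0$ are $\sigma$-finite, and the no-borrowing posterior $p_0$ satisfies

$$M(d\theta,dx):=\pi_0(d\theta)P_\theta(dx)=m_0(dx)\,p_0(d\theta\mid x).$$

Define

$$Pf(\theta)=\int f(\theta,x)P_\theta(dx),\qquad Qf(x)=\int f(\theta,x)\,p_0(d\theta\mid x),\qquad K=PQ.$$

The operator $K$ is Eaton's kernel, and it preserves $\pi_0$. For a bounded positive function $h$, the prior $h\pi_0$ has posterior $g_h=(h/Qh)\,p_0$. The full-borrowing posterior is $p_1=g_\ell$.

Fix $\alpha>-1$ and put

$$z=\frac{1+\alpha}{2},\qquad s=z-1,\qquad \varphi(u)=\frac{u^{-s}-1}{s}.$$

At $s=0$ we take $\varphi(u)=-\ln u$ and read power means as geometric means. Amari's divergence is

$$D_\alpha[g\|p]=\frac1z\int\varphi\Big(\frac{dg}{dp}\Big)dp,$$

where $dg/dp$ is the density of the absolutely continuous part of $g$.

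A *rule* is any Markov kernel $g(d\theta\mid x)$, together with a version $\rho(\theta,x)$ of $dg/dp_0$. It may depend on $D_0$ in any way. For $g_h$ we use $\rho=h/Qh$.

**Definition 2 (Regret and safety).** The regret of $g$ at $\theta$ is

$$R_g(\theta)=\frac1s\ln E_\theta\big[\rho(\theta,X)^{-s}\big].$$

Given a measurable budget $r:\Theta\to[0,\infty]$, the rule is *$r$-safe* if $R_g(\theta)\le r(\theta)$ for every $\theta$.

At $\alpha=1$ the regret is $-E_\theta\ln\rho$, with $\infty-\infty$ read as $+\infty$. This is the excess logarithmic loss at the true parameter. For $\alpha>1$, safety also gives the tail bound $P_\theta\{\rho\le e^{-r-u}\}\le e^{-su}$.

Write $a_g=P\varphi(\rho)=\varphi(e^{-R_g})$, an increasing function of $R_g$. For a proper prior,

$$\int D_\alpha[g\|p_0]\,dm_0=\frac1z\int a_g\,d\pi_0 .$$

Safety is therefore the pointwise form of the penalty used by Kimura and Bondell. We keep their other term as the objective:

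$$\text{minimize}\quad\mathcal D_\ell(g)\quad\text{over }r\text{-safe rules},\qquad \mathcal D_h(g):=\int (Qh)^z\,D_\alpha[g\|g_h]\,dm_0.\tag{3}$$

The weight $(Q\ell)^z$ corresponds to their use of the unnormalized pseudo-posterior $\ell p_0$. Put $\mathcal E(h)=\mathcal D_h(p_0)$. The *gain* of a rule is $\mathcal E(\ell)-\mathcal D_\ell(g)$, and $G(r)$ denotes the largest gain of an $r$-safe rule.

At $\alpha=1$, problem (3) minimizes the Bayes log loss under the historical posterior, subject to a bound on the excess risk at each $\theta$. This is the Hodges–Lehmann problem for that loss.

A formal calculation suggests the solution. With multipliers $\lambda(\theta)\ge0$, the Lagrangian is, up to constants, $\int(\ell^z+\lambda)\varphi(\rho)\,dM$. Under $Q\rho=1$ it is minimized by $g_h$ with $h^z=\ell^z+\lambda$. Directly from Definition 2,

$$R_{g_h}=\ln\frac{Th}{h},\qquad Th:=\big\{P[(Qh)^s]\big\}^{1/s}.\tag{4}$$

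Thus safety means $h\ge e^{-r}Th$, and complementary slackness requires equality wherever $h>\ell$. These conditions are equation (1).

Call $h$ *regular* if it is bounded and strictly positive, $\int h^z\,d\pi_0<\infty$, and $\mathcal E(h)<\infty$.

**Assumption 1.** The function $\ell$ is regular, and $T\ell>0$ everywhere.

For a bounded positive likelihood, regularity is automatic when $\pi_0$ is proper. The condition $T\ell>0$ is automatic when $\alpha>1$ or when each $P_\theta$ has finite support. Rescaling $\ell$ does not change the minimizers of (3), so we take $\ell\le1$.

**Definition 3 (Envelope prior).** Let $h_0=\ell$ and $h_{k+1}=\max\{\ell,e^{-r}Th_k\}$, and let $h^*$ be the increasing limit. The *envelope prior* is $h^*\pi_0$, and $g^*=g_{h^*}$ is its posterior.

**Theorem 1 (Optimality of the envelope prior).** *Let Assumption 1 hold.*

*(i) The function $h^*$ solves (1) and is the least bounded function with $h\ge\ell$ and $h\ge e^{-r}Th$. Its posterior is $r$-safe, with*

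$$R_{g^*}=\min\{r,\ \ln(Th^*/\ell)\}.$$

*(ii) Every rule with $R_g\le r$ $\pi_0$-almost everywhere satisfies*

$$\mathcal D_\ell(g)\ \ge\ \mathcal D_\ell(g^*)+\int (Qh^*)^z\,D_\alpha[g\|g^*]\,dm_0.\tag{5}$$

*Hence $g^*$ is the unique solution of (3), up to $m_0$-null sets.*

*(iii) For constant $r\in(0,\infty)$,*

$$G(r)=\min_{h\ge\ell,\ h\text{ regular}}\Big\{\mathcal E(h)+\frac{\varphi(e^{-r})}{z}\int(h^z-\ell^z)\,d\pi_0\Big\},\tag{6}$$

*and the minimum is attained at $h^*$.*

The competitors in (ii) include empirical Bayes, test-then-pool and hierarchical rules. The optimum uses the current outcomes only through Bayes' formula. Since $r$ may vary with $\theta$, the protection can also be made strict on a null hypothesis and loose elsewhere.

The iteration can be run from above as well, which allows it to be stopped at any time.

**Proposition 1.** *Let Assumption 1 hold, with $\alpha\ge1$ and constant $r\in(0,\infty)$. If the iteration starts from $h\equiv1$, every iterate has an $r$-safe posterior, and the iterates decrease to $h^*$ almost everywhere.*

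## 4 Examples

**Example 1 (Gaussian).** Take a $d$-dimensional normal mean with known covariance and a flat prior. Measure $\theta$ from the historical mean, in current standard errors. Then

$$X\sim\mathcal N(\theta,I_d),\qquad \ell(\theta)=e^{-\kappa|\theta|^2/2},\qquad \kappa=n_0/n,$$

where $n_0$ and $n$ are the historical and current sample sizes. Both $P$ and $Q$ are convolution with the standard normal density $\phi$. Assumption 1 follows from

$$Q\ell(x)=(1+\kappa)^{-d/2}\exp\Big\{-\frac{\kappa|x|^2}{2(1+\kappa)}\Big\}.\tag{7}$$

At $\alpha=1$, equation (1) reads

$$\ln h=\max\{-\kappa|\theta|^2/2,\ -r+\phi*\ln(\phi*h)\}.$$

**Example 2 (Beta–Bernoulli).** Let $X\sim\mathrm{Bin}(n,\theta)$ and $\pi_0=\mathrm{Beta}(a_0,b_0)$, with $x_0$ historical successes in $n_0$ trials. Then

$$h^*(\theta)=\max\Big\{\theta^{x_0}(1-\theta)^{n_0-x_0},\ e^{-r}\Big[\sum_{x=0}^n\binom nx\theta^x(1-\theta)^{n-x}H_x^s\Big]^{1/s}\Big\},$$

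where $H_x$ is the mean of $h^*$ under $\mathrm{Beta}(a_0+x,b_0+n-x)$. The optimization over all rules reduces to a monotone iteration on $n+1$ numbers. The Dirichlet–multinomial model has the same form, with one number for each count vector.

## 5 Theory

From here on $r$ is constant.

### 5.1 Robustness against Outliers and Misspecification

The guarantee of Theorem 1 holds for each historical data set separately, so it survives arbitrary corruption of $D_0$. To allow misspecification of the current data, we apply the theorem to a different experiment.

Let $\pi_0$ be proper. Let $U$ be a target, either a function of $\theta$ or a future observation. Write $q_0(du\mid x)$ and $q_1(du\mid x)$ for its no-borrowing and full-borrowing distributions.

**Assumption 2.** There is a function $S=S(U,X)$ such that $u\mapsto S(u,x)$ is one-to-one for each $x$. The conditional law $\Lambda_S$ of $(U,X)$ given $S$ has finite support and does not depend on $\theta$.

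A rule $q$ for $U$ is *conditionally $r$-safe* if $\int\varphi(dq/dq_0)\,d\Lambda_S\le\varphi(e^{-r})$ for every value of $S$. Let $\tilde\ell(S)=E[\ell(\theta)\mid S]\in(0,1]$, computed under $\pi_0$.

**Theorem 2.** *Under Assumption 2, the unique conditionally $r$-safe minimizer of $\int(Q\ell)^zD_\alpha[q\|q_1]\,dm_0$ is*

$$q^*(du\mid x)\propto h^*(S(u,x))\,q_0(du\mid x),$$

*where $h^*$ is the least solution of*

$$h(S)=\max\Big\{\tilde\ell(S),\ e^{-r}\Big(\int H^s\,d\Lambda_S\Big)^{1/s}\Big\},\qquad H(x)=\int h(S(u,x))\,q_0(du\mid x).$$

**Corollary 1 (Distribution-free optimal borrowing).** *In an i.i.d. model, take $U=X_{n+1}$ and let $S$ be the multiset $\{X_1,\dots,X_{n+1}\}$. Then $q^*$ is the unique optimal forecast among those satisfying*

$$E_F\,\varphi(dq/dq_0)\le\varphi(e^{-r})$$

*for every exchangeable law $F$ of $(X_1,\dots,X_{n+1})$ for which the expectation exists.*

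At $\alpha=1$, borrowing then raises the expected log loss by at most $r$. This holds under Huber contamination of any size and under laws entirely outside the model. Conditioning on the multiset is the basic device of conformal prediction (Vovk, Gammerman and Shafer, 2005; Koning and van Meer, 2025).

### 5.2 Shape of the Envelope Prior

**Theorem 3.** *In Example 1, let $\alpha\ge1$ and $r\in(0,\infty)$, and put $\gamma=\sqrt{2r/z}$.*

*(i) The set $\{h^*=\ell\}$ is a closed ball of positive finite radius, centered at the historical mean.*

*(ii) As $|\theta|\to\infty$, $\ln h^*(\theta)=-\gamma|\theta|+O(|\theta|^{1/2})$.*

*(iii) For every $x$ and every $\kappa$, the mean of $g^*(\cdot\mid x)$ lies within $2\sqrt{r+d}$ of $x$.*

The optimal prior thus keeps the historical likelihood undiscounted near its mode and replaces its tails by exponential ones. Historical data of any size move the estimate by a bounded number of standard errors, as in the limited translation rules of Efron and Morris (1971).

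### 5.3 Asymptotic Analysis and the Price of Borrowing

Consider a sequence of problems satisfying Assumption 1, with parameter sets $\Theta_n\subset\mathbb R^d$ that eventually contain each point. Let $w_n$ be the prior density, extended by zero outside $\Theta_n$. Symbols without a subscript refer to Example 1.

**Assumption 3.**

(a) Pointwise, $w_n\to1$ and $\ell_n\to\ell$. Also $w_n\ell_n^z\to\ell^z$ in $L^1(d\theta)$.

(b) There are statistics $\Delta_n$ such that, under each $\theta$, $\Delta_n\Rightarrow\mathcal N(\theta,I_d)$ and $d_{\mathrm{TV}}(p_{0,n}(\cdot\mid X),\mathcal N(\Delta_n,I_d))\to0$ in probability.

(c) If $\alpha=1$, then $T_n\ell_n\to T\ell$ pointwise and $w_n\ell_n\ln(\ell_n/T_n\ell_n)\to\ell\ln(\ell/T\ell)$ in $L^1(d\theta)$.

Conditions (a) and (b) are Bernstein–von Mises statements for the two samples, in local coordinates, with $n_0/n\to\kappa$. Condition (c) says that the regret of full borrowing converges.

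**Theorem 4 (Universality of the frontier).** *Under Assumption 3, with $\alpha\ge1$ and $r\in(0,\infty)$, we have $h_n^*\to h^*$ pointwise and $G_n(r)\to G(r)$.*

The limiting frontier depends on the model only through $d$ and $\kappa$.

**Theorem 5 (Price of borrowing).** *In Example 1, let $\alpha\ge1$. The constants below depend only on $\alpha$, $d$ and $\kappa$.*

*(i) As $r\downarrow0$,*

$$G(r)\asymp\begin{cases}\sqrt r,&d=1,\\ 1/\ln(1/r),&d=2,\\ 1,&d\ge3.\end{cases}$$

*(ii) Every prior of the form (2) with an $r$-safe posterior has gain at most $Cr$. The bound is uniform in $\xi\in[0,1]$, in $y\in\mathbb R$, and in the normalization of $\ell$ in (2).*

The case $d\ge3$ reflects the Stein effect. Bickel (1983) studies the corresponding small-budget question for squared error in one dimension.

### 5.4 Information Geometry and Optimal Stopping

With $\lambda=(h^*)^z-\ell^z$, the optimal posterior has density

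$$g^*\propto\{\lambda(\theta)\,p_0^z+(\ell p_0)^z\}^{1/z}.$$

The geodesic of Kimura and Bondell has this form with the constant $\lambda=(1-\xi)/\xi$. At the optimum, $\lambda$ varies with $\theta$ and vanishes wherever the budget is not exhausted. Inequality (5) is the Pythagorean inequality for the projection of $p_1$ onto the convex set of safe rules.

**Corollary 2.** *Let Assumption 1 hold and let $r<\infty$.*

*(i) For $\alpha=3$, let $(\theta_k)$ be the Markov chain with kernel $K$. Then*

$$h^*(\theta)=\sup_\tau E\big[e^{-r\tau}\ell(\theta_\tau)\mid\theta_0=\theta\big],$$

*where $\tau$ ranges over bounded stopping times.*

*(ii) Let $\pi_0$ be proper and let $\pi_1\propto\ell\pi_0$ be the historical posterior. Consider mixtures $w\pi_1+(1-w)\nu$, with $\nu$ a probability measure of bounded $\pi_0$-density. Among those with an $r$-safe posterior, the largest weight is $w=\int\ell\,d\pi_0/\int h^*d\pi_0$. It is attained by the envelope prior, whose vague component is proportional to $(h^*-\ell)\pi_0$.*

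## 6 Application

Consider a randomized trial with binary outcomes and historical controls. The numbers of responders are independent, with

$$X_C\sim\mathrm{Bin}(n_C,\operatorname{logit}^{-1}\eta),\qquad X_T\sim\mathrm{Bin}(n_T,\operatorname{logit}^{-1}(\eta+\psi)).$$

The historical likelihood depends on $\eta$ alone, the target is the log odds ratio $\psi$, and $\pi_0$ is proper.

Take $U=\psi$ and $S=(\psi,t)$, where $t=X_C+X_T$. Assumption 2 holds, because the conditional law of $X_T$ is

$$\Lambda_{\psi,t}(x)\propto\binom{n_T}{x}\binom{n_C}{t-x}e^{\psi x}.$$

The equation of Theorem 2 separates over $t$, so only the observed total is needed. At $\alpha=1$ it reads

$$\ln h(\psi)=\max\Big\{\ln\tilde\ell(\psi,t),\ -r+\sum_x\Lambda_{\psi,t}(x)\ln H_x\Big\},$$

$$H_x=\int h(\psi)\,q_0(d\psi\mid X_T=x,\,X_C=t-x).$$

This is an iteration on at most $\min(n_C,n_T)+1$ numbers.

Averaging over $t$ shows that the resulting posterior for $\psi$ has regret at most $r$ at every $(\psi,\eta)$, whatever the drift in the historical controls. It is optimal among rules that give this guarantee conditionally on $t$, which is the conditioning of Fisher's exact test. The law $\Lambda_{0,t}$ is also the one generated by complete randomization. Under the sharp null hypothesis, the guarantee therefore holds without the binomial model.

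## 7 Conclusion

Imposing the penalty of the generalized power posterior at each parameter value leads to a borrowing problem that can be solved exactly. The solution is a prior fixed before the current outcomes are seen. It is computed by monotone iteration, and for a given $\alpha$ it is determined by the amount of harm one is willing to accept.

The results have limits. The regret concerns the reported density at the truth and does not imply a nominal type I error rate. The main theorem does not cover $\alpha\le-1$. With nuisance parameters, optimality for a marginal posterior is proved among conditionally safe rules, and the unconditional problem remains open.

## References

Amari, S. (2007). Integration of stochastic models by minimizing α-divergence. *Neural Comput.* 19.

Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica* 93.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

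Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.

Duan, Y., Ye, K. and Smith, E. P. (2006). Evaluating water quality using power priors to incorporate historical information. *Environmetrics* 17.

Eaton, M. L. (1992). A statistical diptych: admissible inferences–recurrence of symmetric Markov chains. *Ann. Statist.* 20.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* 66.

Gravestock, I. and Held, L. (2017). Adaptive power priors with empirical Bayes for clinical trials. *Pharm. Stat.* 16.

Hobbs, B. P., Carlin, B. P., Mandrekar, S. J. and Sargent, D. J. (2011). Hierarchical commensurate and power prior models for adaptive incorporation of historical information in clinical trials. *Biometrics* 67.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.

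Ibrahim, J. G. and Chen, M.-H. (2000). Power prior distributions for regression models. *Statist. Sci.* 15.

Ibrahim, J. G., Chen, M.-H. and Sinha, D. (2003). On optimality properties of the power prior. *J. Amer. Statist. Assoc.* 98.

Jiang, L., Nie, L. and Yuan, Y. (2023). Elastic priors to dynamically borrow information from historical data in clinical trials. *Biometrics* 79.

Kimura, M. and Bondell, H. (2025). Generalized power priors for improved Bayesian inference with historical data. arXiv:2505.16244.

Koenker, R. and Gu, J. (2026). Robustifying empirical Bayes. arXiv:2603.00704.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika* 88.

Koning, N. W. and van Meer, S. (2025). Fuzzy prediction sets: conformal prediction with e-values. arXiv:2509.13130.

Reznik, Y. A. (2026). The optimal discounting parameter of the power prior under predictive log-loss. arXiv:2608.12159.

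Schmidli, H. et al. (2014). Robust meta-analytic-predictive priors in clinical trials with historical control information. *Biometrics* 70.

Shen, Y., Carvalho, L. M., Psioda, M. A. and Ibrahim, J. G. (2023). Optimal priors for the discounting parameter of the normalized power prior. arXiv:2302.14230.

Snell, J. L. (1952). Applications of martingale system theorems. *Trans. Amer. Math. Soc.* 73.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, H., Wu, F. and Chen, Y.-F. (2026). Standardized dynamic borrowing: uniform control of information borrowing. arXiv:2610.00617.

---

# SUPPLEMENTARY MATERIAL

## A Auxiliary Results

Assumption 1 is in force, and $\beta=e^{-r}$. The operator $T$ is monotone and $T1=1$. If $\ell\le u_k\le1$ and $u_k\to u$ pointwise, then $Tu_k\to Tu$ pointwise. This follows from dominated convergence, since $Q\ell\le Qu_k\le1$ and $T\ell>0$.

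From the definitions,

$$\mathcal E(h)=\int\{Q[\Phi(h)]-\Phi(Qh)\}\,dm_0,\qquad \Phi(u)=\begin{cases}u^z/(zs),&s\ne0,\\ u\ln u,&s=0.\end{cases}\tag{8}$$

Suppose $s=0$ and $h$ is integrable. Since $h\ln(h/Qh)\ge h-Qh$, Fubini's theorem gives

$$\mathcal E(h)=\int h\ln(h/Qh)\,dM=\int h\ln(h/Th)\,d\pi_0.\tag{9}$$

For $s\ge0$, Jensen's inequality gives

$$(Th)^z\le K(h^z),\qquad \ln Th\ge P\ln Qh\ge K\ln h.\tag{10}$$

**Lemma 1.** *If $h$ is regular and $g$ is any rule, then $h^za_g$ has integrable negative part and*

$$\mathcal D_h(g)=\mathcal E(h)+\frac1z\int h^za_g\,d\pi_0.$$

*In particular, the gain of $g$ equals $-z^{-1}\int\ell^za_g\,d\pi_0$.*

**Lemma 2.** *If $h$ is a regular solution of (1) and $R_g\le r$ almost everywhere, then $\mathcal D_\ell(g)\ge\mathcal D_\ell(g_h)+\mathcal D_h(g)$.*

**Lemma 3.** *If $\beta\le b$ for a constant $b<1$, then $h^*$ is regular.*

## B Proofs

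### B.1 Proofs for Section A

**Proof of Lemma 1.** We first show that $h^z\varphi(\rho)$ has $M$-integrable negative part.

- If $s>0$, then $\varphi\ge-1/s$.
- If $s<0$, then $\varphi(\rho)\ge-\rho^{1-z}/|s|$. Hölder's inequality and $Q\rho\le1$ give $Q[h^z\rho^{1-z}]\le(Qh)^z$, which is $m_0$-integrable by (8).
- If $s=0$, then $\ln u\le u-1$ gives $h\ln\rho\le h\ln(h/Qh)-h+\rho\,Qh$. Each term on the right is $M$-integrable.

For $m_0$-almost every $x$, substituting $dg/dg_h=\rho\,Qh/h$ yields

$$(Qh)^zD_\alpha[g\|g_h]=(Qh)^zD_\alpha[p_0\|g_h]+\frac1zQ[h^z\varphi(\rho)].$$

Integrate over $x$ and apply Fubini's theorem. ∎

**Proof of Lemma 2.** Write $a^*=a_{g_h}$. Since $\mathcal D_h(g_h)=0$, Lemma 1 shows that $h^za^*$ is integrable. So is $\ell^za^*$, because $\ell\le h$. Applying Lemma 1 to $\ell$ and to $h$ gives

$$z\{\mathcal D_\ell(g)-\mathcal D_\ell(g_h)\}=\int\ell^z(a_g-a^*)\,d\pi_0,\qquad z\,\mathcal D_h(g)=\int h^z(a_g-a^*)\,d\pi_0.$$

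Where $h=\ell$, the two integrands agree. Where $h>\ell$, equations (1) and (4) give $R_{g_h}=r$, so $a_g-a^*\le0$ almost everywhere on that set. In both cases the first integrand is at least the second. ∎

**Proof of Lemma 3.** Choose sets $\Theta_k\uparrow\Theta$ of finite $\pi_0$-measure, and put

$$u_0=\ell,\qquad u_{k+1}=\max\{\ell,\ 1_{\Theta_k}\beta Tu_k\}.$$

These functions increase and satisfy $u_k\le h_k$. Their limit solves (1), so by induction it dominates every $h_k$. Hence $u_k\uparrow h^*$. Each $A_k=\int u_k^z\,d\pi_0$ is finite.

Suppose $s\ge0$. By (10), $A_{k+1}\le A_0+b^zA_k$, so $(h^*)^z$ is integrable. For $s>0$, equation (8) then gives $\mathcal E(h^*)<\infty$. For $s=0$, any solution $h$ of (1) satisfies

$$h\ln(h/Th)\le\ell\ln_+(\ell/T\ell),$$

because $h\le Th$ where $h>\ell$, and $Th\ge T\ell$ everywhere. The right side is integrable by (9) and Assumption 1. Hence $\mathcal E(h^*)<\infty$.

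Suppose $s<0$, and put

$$B_k=\int(Qu_k)^z\,dm_0=\int u_k(Tu_k)^s\,d\pi_0.$$

Since $z<1$, Jensen's inequality gives $A_k\le B_k$, and $B_0<\infty$ by (8). Where $u_k=\ell$, the last integrand is at most $\ell(T\ell)^s$. Elsewhere $u_k\le bTu_k$, so it is at most $b^{|s|}u_k^z$. Therefore

$$A_k\le B_k\le B_0+b^{|s|}A_k.$$

Both sequences are bounded. Monotone convergence and (8) show that $h^*$ is regular. ∎

### B.2 Proofs for Section 3

**Proof of Theorem 1.** (i) The iterates increase and lie between $\ell$ and $1$. By continuity of $T$, their limit solves (1). Any bounded $h\ge\max\{\ell,\beta Th\}$ dominates each iterate, by induction. The regret formula follows from (1) and (4).

(ii) For $\varepsilon>0$, let $h_\varepsilon$ be the envelope for the budget $r+\varepsilon$. It is regular by Lemma 3, so Lemma 2 gives

$$\mathcal D_\ell(g)\ge\mathcal D_\ell(g_{h_\varepsilon})+\mathcal D_{h_\varepsilon}(g).$$

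By minimality, $h_\varepsilon$ increases as $\varepsilon\downarrow0$ and stays below $h^*$. Its limit solves (1) and hence equals $h^*$. For every $x$, it follows that $Qh_\varepsilon(x)\to Qh^*(x)$ and that $g_{h_\varepsilon}(\cdot\mid x)\to g^*(\cdot\mid x)$ in total variation.

As an $f$-divergence, $D_\alpha$ is nonnegative and jointly lower semicontinuous in total variation. Fatou's lemma gives (5). Taking $g=p_0$ shows that $\mathcal D_\ell(g^*)<\infty$. Any other minimizer therefore has $D_\alpha[g\|g^*]=0$ for $m_0$-almost every $x$.

(iii) Let $h\ge\ell$ be regular. Since $a_{g^*}\le\varphi(\beta)$, Lemma 1 gives

$$0\le\mathcal D_h(g^*)\le\mathcal E(h)-G(r)+\frac{\varphi(\beta)}z\int(h^z-\ell^z)\,d\pi_0.$$

The function $h^*$ is regular by Lemma 3. For $h=h^*$ both inequalities are equalities, since $a_{g^*}=\varphi(\beta)$ on $\{h^*>\ell\}$. ∎

**Proof of Proposition 1.** The iterates $\bar h_k$ decrease, so $\bar h_{k+1}\ge\beta T\bar h_k\ge\beta T\bar h_{k+1}$. This is safety. Their limit $\bar h\ge h^*$ solves (1).

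By (10), $\bar h^z\le\ell^z+\beta^zK(\bar h^z)$. Iterating and using $\bar h\le1$ gives $\bar h^z\le\sum_k\beta^{kz}K^k(\ell^z)$, which is integrable. As in Lemma 3, $\bar h$ is regular. Lemma 2 and uniqueness then give $g_{\bar h}=g^*$, that is, $\bar h/h^*=Q\bar h/Qh^*$ $M$-almost everywhere.

Let $A=\{\bar h>h^*\}$ and $B=\{Q\bar h>Qh^*\}$. Then $1_A(\theta)=1_B(x)$ $M$-almost everywhere, and $\bar h=\beta T\bar h$ on $A$. Hence

$$\int_A\bar h^z\,d\pi_0\le\beta^z\int_AK(\bar h^z)\,d\pi_0=\beta^z\int_BQ(\bar h^z)\,dm_0=\beta^z\int_A\bar h^z\,d\pi_0 .$$

Since $\beta<1$, the set $A$ is null. ∎

### B.3 Proofs for Section 5

**Proof of Theorem 2.** Consider the experiment with parameter $S$, prior equal to the baseline law of $S$, and sampling law equal to the $X$-marginal of $\Lambda_S$. Its baseline posterior is the image of $q_0(\cdot\mid x)$ under $S(\cdot,x)$. This map is one-to-one, so it preserves density ratios and divergences. It therefore turns conditionally safe rules for $U$ into safe rules for $S$.

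Since $\Lambda_S$ does not depend on $\theta$, we have $E[\ell(\theta)\mid U,X]=\tilde\ell(S)$. Thus $E[\tilde\ell(S)\mid X]=Q\ell$ and $q_1=\tilde\ell(S)\,q_0/Q\ell$. The objective is therefore (3) for the new experiment, with likelihood $\tilde\ell$.

Assumption 1 holds because the prior is proper and the sampling laws have finite support. The optimum given by Theorem 1 is the image of $q^*$. ∎

**Proof of Corollary 1.** Here $\Lambda_S$ is the law of a uniformly random ordering of $S$, so Assumption 2 holds. Each $\Lambda_S$ is exchangeable, and each exchangeable law is a mixture of the $\Lambda_S$. The stated constraint is thus equivalent to conditional safety. ∎

In the Gaussian proofs, $Z$ denotes a standard normal vector. By (7) and (10), for every $k>0$ the function $h=e^{-k|\theta|^2/2}$ satisfies

$$\ln\frac{Th}{h}(\theta)\ge\frac{k^2|\theta|^2}{2(1+k)}-C_{k,d}.\tag{11}$$

**Proof of Theorem 3.** (i) If $h/\ell$ is log-convex, so is $\theta\mapsto h(\theta+w)/\ell(\theta)$ for each $w$. Log-convexity is preserved by mixtures, positive powers, geometric means, maxima and limits. Hence $Th/\ell$ is log-convex, and by induction so is $h^*/\ell$.

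This ratio is rotation invariant and at least one, so $\{h^*=\ell\}$ is closed, convex and rotation invariant. The set is bounded by (11). If it were null, (10) would give $\int(h^*)^z\le\beta^z\int(h^*)^z$. That is impossible, since the integral is positive and, by Lemma 3, finite.

(ii) The function $u=\exp\{\gamma^2/(2\kappa)-\gamma|\theta|\}$ dominates $\ell$. At each $\theta$, concavity gives $u(\theta+w)\le u(\theta)e^{v\cdot w}$ for some $v$ with $|v|\le\gamma$. The operator $T$ multiplies $e^{v\cdot\theta}$ by $e^{z|v|^2/2}\le e^r$. Thus $\beta Tu\le u$, and $h^*\le u$ by minimality.

For the lower bound, let $f=\ln h^*$ and $|v|=\gamma$. A change of measure and Jensen's inequality give $\ln Ee^{F(Z)}\ge EF(Z+w)-|w|^2/2$. Apply this to $Q$ with $w=v$ and, when $s>0$, to $P$ with $w=sv$. Since $z\gamma^2/2=r$,

$$f(\theta)\ge-r+\ln Th^*(\theta)\ge-2r+Ef(\theta+zv+\sqrt2Z).$$

Iterate $k=\lfloor|\theta|/(z\gamma)\rfloor$ times with the fixed vector $v=-\gamma\theta/|\theta|$. For some $\theta'$ with $|\theta'|\le z\gamma$,

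$$f(\theta)\ge-\gamma|\theta|+Ef(\theta'+\sqrt{2k}\,Z).$$

Inserting $f\ge\ln\ell$ on the right gives $f(\theta)\ge-C(1+|\theta|)$. Inserting this new bound gives $f(\theta)\ge-\gamma|\theta|-C'(1+|\theta|^{1/2})$.

(iii) Let $H=Qh^*$ and let $x+b$ be the posterior mean. Jensen's inequality under $g^*(\cdot\mid x)$ gives $H(x+w)\ge H(x)e^{b\cdot w-|w|^2/2}$. By (1) and (10),

$$\ln h^*(x+w)\ge-r+\ln H(x)+b\cdot w-(|w|^2+d)/2 .$$

Exponentiating and averaging over $w=Z$ gives $1\ge e^{-r-d/2}\,2^{-d/2}e^{|b|^2/4}$. Hence $|b|^2\le4(r+d)$. ∎

**Proof of Theorem 4.** We claim that if $\ell_n\le u_n\le1$ and $u_n\to u$ almost everywhere, then $T_nu_n\to Tu$ pointwise.

Extend $u_n$ by zero outside $\Theta_n$. By (b), $Q_nu_n(X)-Qu_n(\Delta_n)\to0$ in probability. By dominated convergence, $Qu_n\to Qu$ locally uniformly. Hence $Q_nu_n(X)\Rightarrow Qu(\theta+Z)$ under $\theta$. For $s>0$, the claim follows by boundedness.

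For $s=0$, we have $0\le-\ln Q_nu_n\le-\ln Q_n\ell_n$. The dominating variables converge in law, and by (c) their means converge to the mean of the limit. They are therefore uniformly integrable, which proves the claim.

By induction, the $k$th iterates started from $\ell_n$ and from $1$ converge to their Gaussian counterparts. They bracket $h_n^*$. Letting $k\to\infty$ and using Proposition 1 gives $h_n^*\to h^*$ almost everywhere. The claim and (1) extend this to every point.

Finally, Lemma 1 and Theorem 1(i) give

$$G_n(r)=-\frac1z\int w_n\ell_n^z\,\varphi(e^{-R_n})\,d\theta,\qquad R_n=\min\{r,\ \ln(T_nh_n^*/\ell_n)\}.$$

The integrands converge pointwise. For $s>0$, the factor $\varphi(e^{-R_n})$ is uniformly bounded. For $s=0$, $|R_n|\le r+|\ln(T_n\ell_n/\ell_n)|$. Conditions (a) and (c) and the generalized dominated convergence theorem give $G_n(r)\to G(r)$. ∎

**Proof of Theorem 5(i).** Let $0<r\le1/2$.

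*Lower bound.* Put $\mu=\max(1,s)$ and

$$v=\sum_{k\ge0}e^{-\mu rk}K^k\ell,\qquad N=\sup v=\sum_{k\ge0}e^{-\mu rk}(1+2k\kappa)^{-d/2}.$$

Then $N\ge1$, and $N$ has order $r^{-1/2}$, $\ln(1/r)$ or $1$ for $d=1$, $d=2$ or $d\ge3$ respectively.

For $h=v^{1/\mu}$, Jensen's inequality gives $(Th)^\mu\le Kv=e^{\mu r}(v-\ell)$. Hence $R_{g_h}\le r-\ell/(\mu N)$, and $g_h$ is safe. The increasing map $R\mapsto\varphi(e^{-R})$ has derivative at least $e^{-s}$ on $[-1,\infty)$, so

$$a_{g_h}\le\varphi(e^{-r})-e^{-s}\ell/(\mu N).$$

Lemma 1 gives $G(r)\ge c/N-Cr$. In each case $rN\to0$ as $r\downarrow0$, which proves the lower bound.

*Upper bound.* For $d\ge3$, use $G(r)\le\mathcal E(\ell)$. For $d\le2$, let $B$ be the Bregman divergence of $\Phi$. Since $\Phi''(u)=u^{z-2}$,

$$B(ae^t,a)=a^z\int_0^t(e^t-e^\tau)e^{(z-1)\tau}d\tau\le a^zt^2e^{z|t|}.$$

By (8) and convexity of $\Phi$, $\mathcal E(h)\le\int E\,B(h(x+Z),h(x))\,dx$. If $\ln h$ is $2$-Lipschitz, then

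$$B(h(x+Z),h(x))\le|Z|^2e^{4z|Z|}\int_0^1\big(h^z|\nabla\ln h|^2\big)(x+\tau Z)\,d\tau .$$

For any such bounded $h\ge\ell$ with $h^z$ integrable, formula (6) therefore gives

$$G(r)\le C\int h^z\,(|\nabla\ln h|^2+r)\,d\theta.$$

For $d=1$, the choice $h=\exp\{1/(2\kappa)-\sqrt r\,|\theta|\}$ gives $O(\sqrt r)$. For $d=2$, take $h=Au^{2/z}$ with

$$u(\theta)=\ln\Big(1+\frac1{r(1+|\theta|^2)}\Big)\Big/\ln(1+1/r).$$

Concavity of the logarithm gives $u\ge(1+|\theta|^2)^{-1}$, so $h\ge\ell$ for a constant $A$ independent of $r$. Differentiation gives $|\nabla\ln u|\le1$ and

$$|\nabla u|=\frac{2|\theta|}{(1+|\theta|^2)\{1+r(1+|\theta|^2)\}\ln(1+1/r)}.$$

Thus $\int|\nabla u|^2=O(1/\ln(1/r))$. Rescaling $\theta$ by $\sqrt r$ gives $r\int u^2=O(1/\ln^2(1/r))$. These two bounds complete the proof. ∎

**Proof of Theorem 5(ii).** If $\xi=0$, the gain is zero. If $\xi=1$, or if $\xi>0$ and $y\le0$, the prior density lies within constant factors of a positive power of $\ell$. Its regret is then unbounded by (11).

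In the remaining cases $y>0$, and for some $A>0$ the log prior density is, up to a constant,

$$f=\frac{\sigma(u)}y,\qquad\sigma(u)=\ln(1+e^u),\qquad u(\theta)=\ln A-\frac{\omega|\theta|^2}2,\qquad\omega=y\kappa .$$

By (10), the regret $R$ is at least $Kf-f$. Also $\varphi(e^{-R})\ge R$ and $f>0$. Lemma 1 bounds the gain by $z^{-1}\int\ell^z(f-Kf)$, and the gain is at most $\mathcal E(\ell)$. It therefore suffices to prove

$$\sup(Kf-f)\ge c\min\Big\{1,\ \|f-Kf\|_\infty,\ \int f\Big\}\tag{12}$$

with $c$ independent of $A$ and $y$. Write $W=\sqrt2Z$, so that $Kf(\theta)=Ef(\theta+W)$.

For $u_0\le0$, we have $\sigma''\ge e^{u_0-1}/(1+e)^2$ on $[u_0-1,u_0+1]$. By convexity, there is an absolute constant $c_0>0$ such that, for all real $V$,

$$\sigma(u_0+V)-\sigma(u_0)\ge\sigma'(u_0)V+c_0e^{u_0}\min(V^2,1).\tag{13}$$

Set $L=5(d+1)/(2c_0)$ and $\omega_0=1/(2L)$.

*Case $\omega\le\omega_0$.* Choose $\theta$ with $u(\theta)=u_0:=\min(\ln A,0)-L$. Then $\omega|\theta|^2\ge2L$. The increment

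$$V=u(\theta+W)-u_0=-\omega\,\theta\cdot W-\omega|W|^2/2$$

has mean $-\omega d$. The event $\theta\cdot W\ge|\theta|$ has probability above $1/5$, and on it $\min(V^2,1)\ge2\omega L$. Using (13) and $\sigma'(u_0)\le e^{u_0}$,

$$(Kf-f)(\theta)\ge\frac{e^{u_0}\omega}{y}\Big(\frac{2c_0L}5-d\Big)=\kappa e^{-L}\min(A,1).$$

On the other hand, $K=e^{\Delta}$ and $0\le\sigma',\sigma''\le e^u$. Hence $\|f-Kf\|_\infty\le\|\Delta f\|_\infty\le\kappa(d+1)A$. This proves (12) in the first case.

*Case $\omega>\omega_0$.* Regard $f$ as a decreasing function of the radius, and let $t_0\ge0$ be the least radius at which $u\le0$. Since $\sigma'/\sigma\ge1/2$ on $(-\infty,0]$,

$$f(t)\le f(t')\,e^{-\omega_0(t^2-t'^2)/4}\qquad(t_0\le t'\le t).\tag{14}$$

Take $|\theta|=t=t_0+L'$, with $L'\ge2$. With probability at least $c_1=c_1(d)>0$, we have $|\theta+W|\le t-1$. By (14),

$$Kf(\theta)\ge c_1e^{\omega_0(2L'-1)/4}f(\theta).$$

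Fix $L'$ so that this factor is at least $2$. Then $(Kf-f)(\theta)\ge Kf(\theta)/2$.

If $t_0\ge1$, then $f\ge u/y\ge\kappa/4$ on the ball of radius $t_0-1/2$. That ball contains a ball of radius $1/2$ within distance $L'+2$ of $\theta$, so $Kf(\theta)\ge c$.

If $t_0<1$, then $Kf(\theta)\ge c\int_{|\theta'|\le1}f$. By (14) and monotonicity,

$$\int_{|\theta'|>1}f\le Cf(1)\le C'\int_{|\theta'|\le1}f .$$

Hence $Kf(\theta)\ge c'\int f$. This proves (12) in the second case. ∎

**Proof of Corollary 2.** (i) At $\alpha=3$ we have $T=K$. By backward induction, $h_k$ is the value of the stopping problem with $\tau\le k$. Let $k\to\infty$.

(ii) A mixture with $w>0$ is proportional to $h\pi_0$, where $h\ge\ell$ is bounded and $w=\int\ell\,d\pi_0/\int h\,d\pi_0$. By (4), safety means $h\ge\beta Th$. Theorem 1(i) then gives $h\ge h^*$, and $h=h^*$ is itself such a mixture. ∎
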